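\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{^{\intercal}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Approximate linear minimum variance filters for diffusions with nondegenerate observed components: convergence uniformly in the sampling times and noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Minimum Variance (LMV) filters for nonlinear continuous-discrete models, restarted from a Gaussian law at each observation, are studied on a finite time interval. It is shown that the filter built from a weak scheme of order $\beta$ converges in probability to the exact one with order $\beta$. The constant is independent of the number of observations, of their times and of their noise levels, which may be zero. The coefficients are assumed smooth with bounded derivatives, and the diffusion bounded and nondegenerate in the observed directions. The noise variances must be zero or have bounded condition number, the initial variance of the observed components must be zero or invertible, and the weak error bound must also hold for six derivatives in the initial point. The last property is verified for the Euler and Local Linear schemes under further regularity conditions. Without nondegeneracy the uniform order can fail, but it is recovered when the total precision of the observations is bounded. It is also shown that linearizing at the predicted mean does not give a convergent filter in general.
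\end{abstract}

\section{Introduction}

The state of a diffusion observed at discrete times is commonly estimated by predicting its mean and variance up to the next observation and then applying the linear correction of Kalman \cite{Jazwinski}. With exact predictions, this is the Linear Minimum Variance (LMV) filter. For nonlinear equations the predictions have to be approximated. Jimenez \cite{Jimenez} proposed to take them from a weak scheme of order $\beta$ and stepsize $h$. Theorem 5 of that paper bounds the resulting error by $Kh^{\beta}$ for a given series of $M$ observations. The constant $K$ depends on the data, on the observation times and on the inverses of the innovation variances. Hence the bound gives no information when the observations become frequent or precise as $h$ decreases, for instance when one step is taken per observation.

Among later filters of this type are those based on Taylor expansions of the moments \cite{Zhao}, whose positivity and stability have been analyzed, and those based on cubature on Wiener space \cite{Snow}, for which the error of the prediction step has been bounded. For the optimal filter, an error of order $h$ for fixed data is proved in \cite{Erdogan}. Del Moral and Gerber \cite{DelMoral} obtain this order for the Euler scheme, up to a logarithm, on an infinite horizon. Their constants depend on the likelihoods and the transition kernels, that is, on the noise and on the spacing of the observations. Small observation noise is treated in \cite{Picard,Milheiro}, where the aim is to compare finite dimensional filters with the optimal one.

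In this paper, the order $\beta$ is obtained in probability, on a fixed interval, with a constant that depends neither on $M$, nor on the observation times, nor on the noise levels. The data come from the nonlinear model itself, and the diffusion may depend on the state. The main restrictions are that the diffusion be bounded and nondegenerate in the observed directions, that the noise variances have bounded condition number, and that the weak error bound be stable under differentiation. For scalar observations the second restriction is void. Without the third one, the constant grows at most as $\sqrt{M}$.

The difficulty is greatest when the noise variance is comparable to the spacing of the observations. The gain is then of order one, so iterating a Lipschitz bound gives a constant exponential in $M$. Moreover, the innovations of a suboptimal filter are not martingale differences, and their absolute values add up to order $\sqrt{M}$. Their predictable part is removed here by a corrector. This idea comes from the perturbed test function method of averaging theory \cite{Kushner}. It is adapted to a setting with no stationary fast motion and no fixed separation of scales.

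Section 2 contains the model and two auxiliary lemmas. The uniform convergence is proved in Section 3 and applied to the Local Linear schemes in Section 4. A rule for choosing tolerances and two counterexamples are given in Sections 5 and 6.

\section{Notations and Preliminaries}

Consider the state and observation equations
\begin{align}
dx(t)&=f(t,x(t))\,dt+G(t,x(t))\,dW(t), && t\in[t_0,T],\label{state}\\
z_{t_k}&=\C x(t_k)+e_{t_k}, && k=1,\dots,M-1,\label{obs}
\end{align}
where $x(t)\in\mathbb{R}^d$, $W$ is a standard Wiener process, $\C$ is an $r\times d$ matrix and $e_{t_k}\sim\mathcal{N}(0,\Sigma_k)$. The variables $x(t_0),W,e_{t_1},e_{t_2},\dots$ are independent. Two hypotheses will be used.

\begin{itemize}
\item[(H1)] $f$ and $G$ are measurable and are $C^\infty$ in $x$. The functions $f(t,0)$ and $G$, and each spatial derivative of positive order of $f$ and $G$, are bounded. All moments of $x(t_0)$ are finite.
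\item[(H2)] $\C GG\T\C\T\geq\lambda_0I$ for some $\lambda_0>0$, and $\C\Var(x(t_0))\C\T$ is zero or invertible.
\end{itemize}

A \emph{design} consists of the number $M$, the times $t_0<t_1<\dots<t_{M-1}=T$ and the matrices $\Sigma_k$, all deterministic. Put $\delta_k=t_k-t_{k-1}$. For $\kappa\geq1$, let $\mathcal{D}_\kappa$ be the class of designs with
\[
\Sigma_k=\sigma_k^2\,\Xi_k,\qquad \sigma_k\geq0,\qquad I\leq\Xi_k\leq\kappa I .
\]
If $r=1$, every design belongs to $\mathcal{D}_1$.

Euclidean and operator norms are denoted by $|\cdot|$. The letter $K$, which may change from line to line, and the symbol $\lesssim$ refer to constants independent of the design and of the time discretization.

\subsection{Linear minimum variance filtering problem}

\begin{definition}\label{def:exact}
The LMV filter starts from the mean $x_{t_0/t_0}$ and variance $U_{t_0/t_0}$ of $x(t_0)$. For $t\in(t_{k-1},t_k]$, its predictions $x_{t/t_{k-1}}$ and $U_{t/t_{k-1}}$ are the mean and variance at time $t$ of the solution of (\ref{state}) started at $t_{k-1}$ with law $\mathcal{N}(x_{t_{k-1}/t_{k-1}},U_{t_{k-1}/t_{k-1}})$. The pair $(x_{t_k/t_k},U_{t_k/t_k})$ is obtained from the prediction $(m,P)$ at $t_k$ by
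\begin{equation}
(m,P)\mapsto\bigl(m+\mathbf{K}(z_{t_k}-\C m),\;P-\mathbf{K}\C P\bigr),
\qquad \mathbf{K}=P\C\T S_k^{-1},\label{update}
\end{equation}
where $S_k=\C P\C\T+\Sigma_k$. The pseudoinverse is used if $S_k$ is singular.
\end{definition}

Definition 1 of \cite{Jimenez} prescribes only the first two moments at the restart. They determine the predictions for linear equations, but not for nonlinear ones. The Gaussian restart is the usual way of completing that definition \cite{Law,Zhao}. No Gaussian approximation is made between observations.

\begin{lemma}\label{lem:pred}
Assume (H1), and let $t_0\leq s<t\leq T$ and $\delta=t-s$. The following holds uniformly in $s$ and $t$.
\begin{itemize}
\item[(a)] If $x(s)=u$, then $x(t)=u+\delta a(u)+\sqrt{\delta}\,\xi(u)$, where $|a(u)|\lesssim1+|u|$, $E\xi(u)=0$, and $E|\xi(u)|^q\lesssim1$ for each $q\geq1$.
\item[(b)] If $x(s)\sim\mathcal{N}(m,P)$, then $x(t)$ has mean $m+\delta\mu$ and variance $P+\delta\Gamma$, where
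\[
\Gamma=AP+PA\T+B,\qquad |A|\lesssim1,\qquad |B|\lesssim1+|P| .
\]
For $P$ in a bounded set, $|\mu|\lesssim1+|m|$, and the derivatives of orders $1$ to $3$ of $\mu,A,B$ in $(m,P)$ are bounded.
\item[(c)] If (H2) also holds, then $\C(B-\delta APA\T)\C\T\geq c_0I$ for some $c_0>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Under (H1) the solution is smooth in $u$. Its derivatives of positive order solve the differentiated equations and are bounded in every $L^q$, uniformly in $u$ \cite{Kunita}. The drift and diffusion terms of those equations are thus bounded in $L^q$. Hence the derivatives of $a$ are bounded, and those of $\xi$ are bounded in $L^q$. Since $G$ is bounded, comparison with the solution of $\dot x=f(t,x)$ gives $\|x(t)-Ex(t)\|_{L^q}\lesssim\sqrt{\delta}$. This proves (a), and shows that $v(u)=\Var\xi(u)$ and its derivatives are bounded.

Let $X,X'$ be independent with law $\mathcal{N}(m,P)$. Gaussian integration by parts gives the formula in (b) with
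\[
\mu=Ea(X),\qquad A=E\,\partial a(X),\qquad B=\delta\Var a(X)+Ev(X).
\]
A derivative of $E\phi(X)$ in $m$ is the expectation of a first derivative of $\phi$. Its derivative in $P$ along $S$ is $\frac12E\operatorname{tr}(S\,\partial^2\phi(X))$, also for singular $P$. The bounds in (b) follow, because $2\Var a(X)=E(a(X)-a(X'))^{\otimes2}$ and each derivative of $(a(u)-a(u'))^{\otimes2}$ is $\lesssim1+|u-u'|^2$.

The vector $a(X)-AX$ is uncorrelated with $X$, so $B-\delta APA\T\geq Ev(X)$. Furthermore, $\sqrt\delta\,\xi=\int_s^tG\,dW+\int_s^t(f-Ef)\,dt'$, and the last term has $L^2$ norm $\lesssim\delta^{3/2}$. Thus $\C v\C\T\geq\lambda_0I/4$ for $\delta$ up to some $\delta_*>0$. For larger $\delta$, conditioning on $x(t-\delta_*)$ gives $\delta\,\C v\C\T\geq\lambda_0\delta_*I/4$. This proves (c).
\end{proof}

The functions corresponding to $[t_{k-1},t_k]$ are written $a_k,\mu_k,\Gamma_k,A_k,B_k$.

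\subsection{Two maximal inequalities}

Part (b) below is a discrete form of the stochastic Gronwall lemma with a running supremum \cite{Mehri,Geiss}. The conditional expectation at step $n$ is denoted by $E_n$.

\begin{lemma}\label{lem:gronwall}
Let $X_n\geq0$ be adapted and $\alpha_n\geq0$ predictable, over finitely many steps. Put $X_n^*=\max_{j\leq n}X_j$, and let $l,l'>0$.
\begin{itemize}
\item[(a)] If $E_{n-1}X_n\leq X_{n-1}+\alpha_n$, then $\Pr(\max X_n>l)\leq(EX_0+E\sum\alpha_n)/l$.
\item[(b)] If $X_0>0$ and $E_{n-1}X_n\leq X_{n-1}+\alpha_nX^*_{n-1}$, then
\[
\Pr\Bigl(\max X_n>e^{l}X_0,\ \sum\alpha_n\leq l'\Bigr)\leq(1+l')/l .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), stop when $X_n$ first exceeds $l$. For (b), let $\phi_n=X_n/X_n^*+\log(X_n^*/X_0)$. Since $1+\log u\leq u$, one has $\phi_n\leq X_n/X_{n-1}^*+\log(X_{n-1}^*/X_0)$, and so $E_{n-1}\phi_n\leq\phi_{n-1}+\alpha_n$. The last $n$ with $\sum_{j\leq n}\alpha_j\leq l'$ is a stopping time, at which $E\phi\leq1+l'$. Markov's inequality gives the result.
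\end{proof}

\section{Approximate Linear Minimum Variance filters}

Let $(\tau)_h$ be a time discretization with maximum stepsize $h<1$ that contains the observation times, and put $h_k=\min\{h,\delta_k\}$. Let $y$ be a Markov scheme for (\ref{state}) on $(\tau)_h$, defined for all $t$. Its error in the first two moments, for $t\in(t_{k-1},t_k]$, is
\[
\mathcal{R}_{k,t}(u)=E\bigl((y,yy\T)(t)\mid y(t_{k-1})=u\bigr)-E\bigl((x,xx\T)(t)\mid x(t_{k-1})=u\bigr).
\]
The scheme satisfies $(\mathrm{W}_j)$ with order $\beta\geq1$ if there is a constant $L$, independent of the design and of $(\tau)_h$, such that $\mathcal{R}_{k,t}\in C^j$ and
\[
|\partial^i\mathcal{R}_{k,t}(u)|\leq L(1+|u|)^L\,(t-t_{k-1})\,h_k^\beta,\qquad 0\leq i\leq j .
\]
Condition $(\mathrm{W}_0)$ is the usual weak error bound on one observation interval.

\begin{definition}\label{def:approx}
The order-$\beta$ LMV filter $(y_{t/s},V_{t/s})$ is given by Definition \ref{def:exact}, with the scheme $y$ in place of the solution of (\ref{state}) in the predictions. It uses the same initial moments and the same data. Its innovation variances are denoted by $\tilde S_k$.
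\end{definition}

The error over all filter values and predictions is
\[
\mathcal{E}=\sup\bigl(|x_{t/s}-y_{t/s}|+|U_{t/s}-V_{t/s}|\bigr),
\]
where the supremum is over the pairs with $t=s=t_k$ or with $s=t_{k-1}<t\leq t_k$.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and fix $\kappa\geq1$ and $\alpha\in(0,1)$. There are $K$ and $h_0>0$, depending only on the state equation and its initial law, on $\C$, and on $\kappa,\alpha,\beta,L$, such that the following holds for every design in $\mathcal{D}_\kappa$ and every $(\tau)_h$ with $h\leq h_0$.
\begin{itemize}
\item[(i)] Under $(\mathrm{W}_6)$, with probability at least $1-\alpha$,
\[
\mathcal{E}+\max_k|S_k^{-1}|\,|S_k-\tilde S_k|\leq Kh^\beta .
\]
\item[(ii)] Under $(\mathrm{W}_0)$ alone, the same holds with $h^\beta$ replaced by
\[
\Bigl(\sum_kh_k^{2\beta}\Bigr)^{1/2}\leq\min\bigl\{\sqrt{M}\,h^\beta,\ \sqrt{T-t_0}\,h^{\beta-1/2}\bigr\}.
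\]
\end{itemize}
\end{theorem}

Note that the innovation variances are approximated in relative terms, however small they are. An exceptional event is unavoidable, since the error of the first update is an affine function of $z_{t_1}$ and is in general unbounded.

The theorem is deduced from a stability property of the exact filter. By Lemma \ref{lem:pred}, a prediction increases $|P|$ by at most $K\delta_k(1+|P|)$, and an update does not increase it. Hence there is a constant $\bar p$ such that the filter remains in
\[
\Theta=\{(m,P):0\leq P\leq\bar pI\},
\]
even if the $k$-th predicted variance is replaced, for each $k$, by a positive semidefinite matrix within distance $2\delta_k$ of it.

For $0<\varepsilon\leq1$, an \emph{$\varepsilon$-perturbed filter} has the same initial moments and the same update (\ref{update}), and predictions
\[
(m,P)\mapsto(m,P)+\delta_k\bigl[(\mu_k,\Gamma_k)+\chi_k+\psi_k\bigr](m,P).
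\]
Here $\chi_k,\psi_k$ are deterministic and measurable, the predicted variance is positive semidefinite, and
\[
\max_k\|\chi_k\|_{C^3(\Theta)}\leq\varepsilon,\qquad\sum_k\|\psi_k\|_\infty^2\leq\varepsilon^2 .
\]
The $k$-th prediction is called step $n=2k-1$, and the $k$-th update is step $n=2k$. Let $(m_n,P_n)$ be the exact filter after step $n$. A tilde marks quantities of the perturbed filter, and $\Delta Q=Q-\tilde Q$.

\begin{proposition}\label{prop:stab}
Assume (H1) and (H2), and fix $\kappa$. There is $\varepsilon_0>0$, and for each $\alpha\in(0,1)$ a constant $K$, with the following property. For every design in $\mathcal{D}_\kappa$ and every $\varepsilon$-perturbed filter with $\varepsilon\leq\varepsilon_0$, with probability at least $1-\alpha$,
\[
\max_n|m_n|\leq K,\qquad\max_n\bigl(|\Delta m_n|+|\Delta P_n|\bigr)+\max_k|S_k^{-1}|\,|\Delta S_k|\leq K\varepsilon .
\]
\end{proposition}

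The proof takes the next three subsections. Its constants do not depend on $\varepsilon$, $\chi_k$ or $\psi_k$.

\subsection{Normalized recursions}

The smooth perturbation is treated as a parameter. Put $\theta=(m,P,\lambda)\in\Theta\times[0,\varepsilon]$, with $\lambda=0$ for the exact filter and $\lambda=\varepsilon$ for the perturbed one. From now on, $\mu_k(\theta)$, $\Gamma_k(\theta)$ and $B_k(\theta)$ include the corresponding component of $\lambda\chi_k/\varepsilon$. The bounds of Lemma \ref{lem:pred}(b) hold in the variable $\theta$. If $\varepsilon_0$ is small, part (c) holds with $c_0/2$, even after $\psi_k$ is added to $B_k$.

Let $\hat\mu_n,\hat\Gamma_n$ be the values actually used in a prediction step; for the perturbed filter they include $\psi_k$. Formulas are written for one filter and hold for both.

Put $x_n=x(t_k)$ for $n=2k-1$ and $n=2k$. Define $\xi_n$ by
\[
x_n-x_{n-1}=\delta_ka_k(x_{n-1})+\sqrt{\delta_k}\,\xi_n\quad(n=2k-1),\qquad e_{t_k}=\Sigma_k^{1/2}\xi_n\quad(n=2k),
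\]
with $\xi_{2k}=0$ if $\sigma_k=0$. Use the filtration generated by $x_0,\xi_1,\xi_2,\dots$ Then $E_{n-1}\xi_n=0$ and $E_{n-1}|\xi_n|^q\lesssim1$.

The scale of the observed components is given by a deterministic scalar recursion. Let $p_0=1$ if $\C P_0\C\T$ is invertible, and $p_0=0$ otherwise. Set $\rho_0=0$ and
\begin{align*}
p_n&=p_{n-1}+\delta_k, & \rho_n&=\delta_k/p_n && (n=2k-1),\\
p_n&=(1-\rho_n)p_{n-1}, & \rho_n&=p_{n-1}/(p_{n-1}+\sigma_k^2) && (n=2k).
\end{align*}
Thus $0\leq\rho_n\leq1$. The matrices $\mathbf{X}_n=\C P_n\C\T$ satisfy
\begin{equation}
p_nI\lesssim\mathbf{X}_n\lesssim p_nI .\label{scale}
\end{equation}
Indeed, in a prediction, Lemma \ref{lem:pred} gives for each unit vector $u$
\[
u\T\mathbf{X}_nu\geq\bigl((u\T\mathbf{X}_{n-1}u)^{1/2}-K\delta_k\bigr)_+^2+c_0\delta_k/2 .
\]
By the Cauchy--Schwarz inequality and the boundedness of $\hat\Gamma_n$,
\[
e^{-K\delta_k}\mathbf{X}_{n-1}+\delta_kI/K\leq\mathbf{X}_n\leq\mathbf{X}_{n-1}+K\delta_kI .
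\]
In an update with $\sigma_k>0$, one has $\mathbf{X}_n^{-1}=\mathbf{X}_{n-1}^{-1}+\Sigma_k^{-1}$ and $p_n^{-1}=p_{n-1}^{-1}+\sigma_k^{-2}$. If $\sigma_k=0$, both $\mathbf{X}_n$ and $p_n$ vanish. Now (\ref{scale}) follows by induction.

Write
\begin{equation}
\begin{gathered}
\mathbf{X}_n=p_n\Pi_n,\qquad P_n\C\T=\sqrt{p_n}\,\Lambda_n\Pi_n^{1/2},\\
\C(x_n-m_n)=\sqrt{p_n}\,\Pi_n^{1/2}(\eta_n+\zeta_n).
\end{gathered}\label{normal}
\end{equation}
At $n=0$, take $\zeta_0=0$; if $p_0=0$, take also $\Pi_0=I$, $\Lambda_0=0$ and $\eta_0=0$. Afterwards, these variables are defined recursively. In a prediction,
\begin{equation}
\begin{aligned}
\Pi_n&=(1-\rho_n)\Pi_{n-1}+\rho_n\C\hat\Gamma_n\C\T,\qquad R_n=\sqrt{1-\rho_n}\,\Pi_n^{-1/2}\Pi_{n-1}^{1/2},\\
\Lambda_n&=\Lambda_{n-1}R_n\T+\sqrt{\rho_n\delta_k}\,\hat\Gamma_n\C\T\Pi_n^{-1/2},\\
\eta_n&=R_n\eta_{n-1}+\sqrt{\rho_n}\,\Pi_n^{-1/2}\C\xi_n,\\
\zeta_n&=R_n\zeta_{n-1}+\sqrt{\rho_n\delta_k}\,\Pi_n^{-1/2}\C\bigl(a_k(x_{n-1})-\hat\mu_n\bigr).
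\end{aligned}\label{recP}
\end{equation}
In an update,
\begin{equation}
\begin{aligned}
\Pi_n^{-1}&=(1-\rho_n)\Pi_{n-1}^{-1}+\rho_n\Xi_k^{-1},\qquad R_n=\sqrt{1-\rho_n}\,\Pi_n^{1/2}\Pi_{n-1}^{-1/2},\\
\Lambda_n&=\Lambda_{n-1}R_n\T,\qquad\zeta_n=R_n\zeta_{n-1},\\
\eta_n&=R_n\eta_{n-1}-\sqrt{\rho_n}\,\Pi_n^{1/2}\Xi_k^{-1/2}\xi_n .
\end{aligned}\label{recU}
\end{equation}
These recursions preserve (\ref{normal}). For a prediction this is direct. For an update with $\sigma_k>0$, it follows from
\[
P_n\C\T=P_{n-1}\C\T\mathbf{X}_{n-1}^{-1}\mathbf{X}_n,\qquad
\C(x_n-m_n)=\mathbf{X}_n\bigl(\mathbf{X}_{n-1}^{-1}\C(x_n-m_{n-1})-\Sigma_k^{-1}e_{t_k}\bigr).
\]
If $\sigma_k=0$, both sides of each identity in (\ref{normal}) vanish.

For an update, put $D_n=\rho_n\Pi_{n-1}+(1-\rho_n)\Xi_k$ and $J_n=\Pi_{n-1}^{1/2}D_n^{-1}\Pi_{n-1}^{1/2}$. Then (\ref{update}) reads
\begin{equation}
\begin{aligned}
m_n-m_{n-1}&=\rho_n\Lambda_{n-1}J_n(\eta_{n-1}+\zeta_{n-1})
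+\sqrt{\rho_n(1-\rho_n)}\,\Lambda_{n-1}\Pi_{n-1}^{1/2}D_n^{-1}\Xi_k^{1/2}\xi_n,\\
P_n-P_{n-1}&=-\rho_n\Lambda_{n-1}J_n\Lambda_{n-1}\T .
\end{aligned}\label{slowU}
\end{equation}
For a prediction, put $J_n=0$.

Fix a set $\mathcal{K}=\{\Pi:I/K\leq\Pi\leq KI\}$ containing all $\Pi_n$, $\tilde\Pi_n$, $\Xi_k$ and $b_k(\theta):=\C B_k(\theta)\C\T$. The \emph{frozen step} $n$ with parameter $\theta$ maps $(\Pi,\Lambda)$ to $(\bar\Pi,\bar\Lambda)$ and produces matrices $\bar R,\bar J$. It is given by the formulas above for $\Pi_n,\Lambda_n,R_n,J_n$, with two changes in a prediction: $\C\hat\Gamma_n\C\T$ is replaced by $b_k(\theta)$ in the first line of (\ref{recP}), and $\hat\Gamma_n$ by $\Gamma_k(\theta)$ in the second.

Frozen steps preserve $\mathcal{K}$. The matrix $I-\bar R\bar R\T$ equals $\rho_n\bar\Pi^{-1/2}b_k\bar\Pi^{-1/2}$ in a prediction and $\rho_n\bar\Pi^{1/2}\Xi_k^{-1}\bar\Pi^{1/2}$ in an update. Hence, for a constant $c>0$ fixed from now on,
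\begin{equation}
|\bar R|\leq e^{-2c\rho_n}.\label{contr}
\end{equation}
Moreover, $\bar\Pi-\Pi$ and $\bar R-\sqrt{1-\rho_n}\,I$ have $C^3$ norms $\lesssim\rho_n$ as functions of $(\Pi,\theta)$.

Define the deterministic weights $\nu_0=1$, $\nu_{2k-1}=\delta_k+\|\psi_k\|_\infty^2/\varepsilon^2$, $\nu_{2k}=0$, and
\[
\pi_{i,j}=\exp\Bigl(-c\sum_{i<l\leq j}\rho_l\Bigr),\qquad s_n=\sum_{i=0}^n\nu_i\pi_{i,n},\qquad\omega_n=\nu_n+\rho_ns_n .
\]
Clearly $\sum\nu_n\lesssim1$, $\nu_n\leq s_n\lesssim1$ and $s_i\pi_{i,n}\leq s_n$. In particular, $s_{n-1}\lesssim s_n$. Telescoping gives
\begin{equation}
\sum_{i\leq n}\rho_i\pi_{i,n}^{1/2}\lesssim1,\qquad\sum_{j\geq n}\rho_j\pi_{n,j}\lesssim1.\label{sum1}
\end{equation}
Consequently,
\begin{equation}
\sum_{i\leq n}\bigl(\sqrt{\rho_i\nu_i}+\rho_i\sqrt{s_i}\bigr)\pi_{i,n}\lesssim\sqrt{s_n},\qquad\sum_n\omega_n\lesssim1.\label{sum2}
\end{equation}
The first bound uses the Cauchy--Schwarz inequality and $\sqrt{s_i}\,\pi_{i,n}\leq\sqrt{s_n}\,\pi_{i,n}^{1/2}$. The second follows by exchanging the sums. In contrast, $\sum\rho_n$ can be of order $M$.

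Finally, let
\[
\ee_n=\max_{j\leq n}|\Delta\theta_j|\geq\varepsilon,\qquad\bb_n=1+\max_{j\leq n}\bigl(|x_j|+|m_j|+|\tilde m_j|\bigr).
\]
At step $n$, for a predictable quantity $Q$ defined for both filters,
\[
Q=\cO(g)\quad\text{means}\quad|Q|+|\tilde Q|+|\Delta Q|/\ee_{n-1}\lesssim g .
\]
Note that $\cO(g)\cO(g')=\cO(gg')$. A bounded Lipschitz function of $\theta_{n-1}$ and of $\cO(1)$ quantities is $\cO(1)$.

\begin{lemma}\label{lem:est}
Let $\bar\Pi_n,\bar\Lambda_n,\bar R_n$ result from the frozen step $n$ applied to $(\Pi_{n-1},\Lambda_{n-1})$ with parameter $\theta_{n-1}$. Then $|R_n|\leq e^{-c\rho_n+K\nu_n}$, and
\begin{gather}
\Pi_n=\cO(1),\qquad R_n=\sqrt{1-\rho_n}\,I+\cO(\rho_n),\label{est1}\\
\Lambda_n=\cO(\sqrt{s_n}),\qquad\zeta_n=\cO(\sqrt{s_n}\,\bb_{n-1}),\label{est2}\\
\Pi_n-\bar\Pi_n,\quad R_n-\bar R_n,\quad(\Lambda_n-\bar\Lambda_n)/\sqrt{s_n}\quad\text{are }\ \cO(\sqrt{\rho_n\nu_n}),\label{est3}\\
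\theta_n-\theta_{n-1}=\rho_n\Lambda_{n-1}J_n\eta_{n-1}+\cO(\sqrt{\omega_n})\,\xi_n+\cO(\omega_n\bb_{n-1}).\label{est4}
\end{gather}
The first two terms on the right of (\ref{est4}) affect only the component $m$.
\end{lemma}

\begin{proof}
An update coincides with its frozen step. In a prediction, $\hat\Gamma_n-\Gamma_k(\theta_{n-1})=\cO(\sqrt{\nu_n})$, and (\ref{normal}) gives
\begin{equation}
\Pi_n-\bar\Pi_n=\sqrt{\rho_n\delta_k(1-\rho_n)}\,(Q+Q\T)+\cO(\rho_n\sqrt{\nu_n}),\qquad Q=\C A_k\Lambda_{n-1}\Pi_{n-1}^{1/2}.\label{mis}
\end{equation}
The matrix $\Lambda_{n-1}$ is bounded, because $\Lambda_{n-1}\Lambda_{n-1}\T\leq P_{n-1}$. Hence $|R_n-\bar R_n|\lesssim\sqrt{\rho_n\nu_n}$. With (\ref{contr}) and Young's inequality this gives the bound on $|R_n|$. In particular,
\begin{equation}
|R_j\cdots R_{i+1}|\lesssim\pi_{i,j}.\label{prod}
\end{equation}

Let $\Omega_n=\Pi_n^{-1/2}(\Delta\Pi_n)\tilde\Pi_n^{-1/2}$. In an update, $\Omega_n=R_n\Omega_{n-1}\tilde R_n\T$. In a prediction, the same identity holds up to a term of norm $\lesssim\rho_n|\Delta\hat\Gamma_n|\lesssim\rho_n\ee_{n-1}$. Since $\Omega_0=0$, (\ref{prod}) and (\ref{sum1}) give $\Pi_n=\cO(1)$. The recursions then show that $\Pi_n-\Pi_{n-1}=\cO(\rho_n)$, which yields the rest of (\ref{est1}).

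The recursion for $\Lambda_n$ has a forcing term of norm $\lesssim\sqrt{\rho_n\nu_n}$. By (\ref{prod}) and (\ref{sum2}), $|\Lambda_n|\lesssim\sqrt{s_n}$. Therefore
\[
|\Delta\Lambda_n-(\Delta\Lambda_{n-1})R_n\T|\lesssim\bigl(\rho_n\sqrt{s_n}+\sqrt{\rho_n\nu_n}\bigr)\ee_{n-1},
\]
and the same two bounds give $|\Delta\Lambda_n|\lesssim\sqrt{s_n}\,\ee_{n-1}$. The argument for $\zeta_n$ is identical, using $a_k(x_{n-1})-\hat\mu_n=\cO(\bb_{n-1})$. This proves (\ref{est2}).

Now $Q=\cO(1)$ in (\ref{mis}), which proves the first claim of (\ref{est3}). The second follows from the smoothness of $\Pi\mapsto\Pi^{-1/2}$ on $\mathcal{K}$. The third follows from $\delta_k\leq s_n$ and
\[
\Lambda_n-\bar\Lambda_n=\Lambda_{n-1}(R_n-\bar R_n)\T+\sqrt{\rho_n\delta_k}\,\cO(\sqrt{\nu_n}).
\]
In a prediction, $\theta_n-\theta_{n-1}=\cO(\delta_k\bb_{n-1})$. In an update, (\ref{est4}) follows from (\ref{slowU}), (\ref{est2}) and $\rho_ns_n\leq\omega_n$.
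\end{proof}

\subsection{The corrector}

The first term of (\ref{est4}) is not absolutely summable uniformly in the design. It will be compensated by its total future effect under frozen steps. The horizon of this sum is limited, so that the compensation remains small.

Fix $\gamma\in(0,1)$. Going through $n=1,2,\dots$, call $n$ a \emph{cut} if the sum of the $\omega_j$ after the previous cut (or after $0$), up to and including $n$, exceeds $\gamma$. There are at most $K/\gamma$ cuts. Let $\mathcal{I}(n)$ be the set of steps $j>n$ such that $(n,j]$ contains no cut, and put
\[
w_n=\sum_{j\in\mathcal{I}(n)}\omega_j\pi_{n,j}.
\]
Then $w_n\leq\gamma$, and $\sum\rho_nw_n\lesssim1$ by (\ref{sum1}) and (\ref{sum2}). The constants in this subsection do not depend on $\gamma$.

\begin{lemma}\label{lem:mom}
Let $N_n=1+|\eta_n|+|\tilde\eta_n|+|\Delta\eta_n|/\ee_n$. Then $EN_n^q\lesssim1$ for each $q\geq1$, and
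\[
\Pr\bigl(\max_n\sqrt{w_n}\,N_n>l\bigr)\lesssim\gamma/l^4\qquad(l>0).
\]
\end{lemma}

\begin{proof}
Let $q\geq2$ be even. For a predictable vector $u$ and a bounded predictable matrix $Q$, Taylor's formula gives
\[
E_{n-1}|u+\sqrt{\rho_n}\,Q\xi_n|^q\leq|u|^q+K\rho_n(1+|u|^{q-2}).
\]
By Lemma \ref{lem:est}, $\eta_n=R_n\eta_{n-1}+\cO(\sqrt{\rho_n})\xi_n$ and $|\Delta R_n|\lesssim\rho_n\ee_{n-1}$. Put $\eta_n^\Delta=|\Delta\eta_n|/\ee_n$, which is at most $|\Delta\eta_n|/\ee_{n-1}$. The bound on $|R_n|$ and Young's inequality yield
\begin{align*}
E_{n-1}|\eta_n|^q&\leq e^{-c\rho_n+K\nu_n}|\eta_{n-1}|^q+K\rho_n,\\
E_{n-1}(\eta_n^\Delta)^q&\leq e^{-c\rho_n+K\nu_n}(\eta_{n-1}^\Delta)^q+K\rho_n(1+|\tilde\eta_{n-1}|^q).
\end{align*}
The first inequality also holds for $\tilde\eta_n$. Iteration and (\ref{sum1}) give the moment bounds.

Let $Q_n=1+|\eta_n|^4+|\tilde\eta_n|^4+(\eta_n^\Delta)^4$. Lemma \ref{lem:gronwall}(a) applies to $X_n=w_n^2Q_n$ with
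\[
\alpha_n=\bigl[(w_n^2-w_{n-1}^2)_++Kw_n^2(\rho_n+\nu_n)\bigr]Q_{n-1}.
\]
If $n$ is not a cut, then $w_{n-1}=e^{-c\rho_n}(\omega_n+w_n)$, so $(w_n^2-w_{n-1}^2)_+\lesssim\rho_nw_n^2$. At each cut this quantity is at most $\gamma^2$. Since $\sum\rho_nw_n^2\lesssim\gamma$, it follows that $EX_0+E\sum\alpha_n\lesssim\gamma$. The bound $N_n^4\lesssim Q_n$ concludes the proof.
\end{proof}

Given $n$ and $(\Pi,\ell,\theta)$, run the frozen steps $n+1,n+2,\dots$ from $(\Pi^\circ_n,\Lambda^\circ_n)=(\Pi,\sqrt{s_n}\,\ell)$, always with the parameter $\theta$. Denote the results by $\Pi_j^\circ,\Lambda_j^\circ,R_j^\circ,J_j^\circ$, and define
\[
H_n(\Pi,\ell,\theta)=\sum_{j\in\mathcal{I}(n)}\rho_j\,\Lambda_{j-1}^\circ J_j^\circ\,R_{j-1}^\circ\cdots R_{n+1}^\circ ,
\]
where an empty product is the identity.

\begin{lemma}\label{lem:corr}
For $\Pi\in\mathcal{K}$, $\theta\in\Theta\times[0,\varepsilon]$ and $\ell$ in a fixed ball, $H_n$ and its derivatives up to order $3$ have norms $\lesssim\sqrt{w_n}$.
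\end{lemma}

\begin{proof}
Let $\partial$ be a derivative of order $i\in\{1,2,3\}$ in $(\Pi,\theta)$. Suppose that the derivatives of lower order of all $\Pi_j^\circ$ are uniformly bounded. In both kinds of frozen step, the differential of $\bar\Pi$ in $\Pi$ maps $\Pi^{1/2}\Omega\Pi^{1/2}$ to $\bar\Pi^{1/2}\bar R\Omega\bar R\T\bar\Pi^{1/2}$. All other derivatives of step $j$ up to order $3$ are $\lesssim\rho_j$. By the chain rule, $\Omega_j^\circ=(\Pi_j^\circ)^{-1/2}(\partial\Pi_j^\circ)(\Pi_j^\circ)^{-1/2}$ therefore satisfies
\[
|\Omega_j^\circ|\leq e^{-4c\rho_j}|\Omega_{j-1}^\circ|+K\rho_j .
\]
By (\ref{sum1}) and induction on $i$, the $\Pi_j^\circ$ are bounded in $C^3$. Hence so are the $J_j^\circ$, and the derivatives of $R_j^\circ$ of orders $1$ to $3$ are $\lesssim\rho_j$.

With $\varrho=\sum_{i<l\leq j}\rho_l$, Leibniz' rule and (\ref{contr}) give
\[
\|R_j^\circ\cdots R_{i+1}^\circ\|_{C^3}\lesssim(1+\varrho)^3e^{-2c\varrho}\lesssim\pi_{i,j}.
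\]
Solving the linear recursion for $\Lambda_j^\circ$ and using (\ref{sum2}),
\[
\|\Lambda_j^\circ\|_{C^3}\lesssim\sqrt{s_n}\,\pi_{n,j}+\sum_{n<i\leq j}\sqrt{\rho_i\nu_i}\,\pi_{i,j}\lesssim\sqrt{s_j}.
\]
Thus, by the Cauchy--Schwarz inequality and (\ref{sum1}),
\[
\|H_n\|_{C^3}\lesssim\sum_{j\in\mathcal{I}(n)}\rho_j\sqrt{s_j}\,\pi_{n,j}\lesssim\Bigl(\sum_{j\in\mathcal{I}(n)}\rho_js_j\pi_{n,j}\Bigr)^{1/2}\leq\sqrt{w_n}.
\]
\end{proof}

\subsection{Stability and convergence}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Put
\[
Y_n=(\Pi_n,\Lambda_n/\sqrt{s_n},\theta_n),\qquad\bar Y_n=(\bar\Pi_n,\bar\Lambda_n/\sqrt{s_n},\theta_{n-1}),\qquad Z_n=\theta_n+H_n(Y_n)\eta_n,
\]
where the last term is added to the component $m$. By Lemma \ref{lem:est}, $Y_n$ and $\bar Y_n$ lie in a convex set of the kind considered in Lemma \ref{lem:corr}. Also, $|\Delta Y_n|\lesssim\ee_n$ and $|\Delta\bar Y_n|\lesssim\ee_{n-1}$.

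\emph{Step 1: $Z_n$ is close to $\theta_n$.} By Lemma \ref{lem:corr},
\[
|Z_n-\theta_n|+|\tilde Z_n-\tilde\theta_n|+|\Delta Z_n-\Delta\theta_n|/\ee_n\lesssim\sqrt{w_n}\,N_n .
\]
Let $\mathcal{A}$ be the event that the left side is at most $1/2$ for all $n$. By Lemma \ref{lem:mom}, $\gamma$ can be fixed, independently of the design, so that $\Pr(\mathcal{A})\geq1-\alpha/3$. On $\mathcal{A}$, one has $|\Delta\theta_j|\leq|\Delta Z_j|+\ee_n/2$ for $j\leq n$. Therefore, on $\mathcal{A}$,
\begin{equation}
\ee_n\leq2\max_{j\leq n}|\Delta Z_j|,\qquad\bb_n\lesssim1+\max_{j\leq n}\bigl(|x_j|+|Z_j|+|\tilde Z_j|\bigr).\label{invert}
\end{equation}

\emph{Step 2: increments of $Z_n$.} Let $\bar\omega_n=\omega_n+\rho_nw_n+\mathbf{1}_{\{n\text{ is a cut}\}}$. As $\gamma$ is now fixed, $\sum\bar\omega_n\lesssim1$. Note that $\sqrt{w_n\rho_n\omega_n}\leq\bar\omega_n$. Write $N,\bb,\ee$ for the values at $n-1$. It is claimed that
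\begin{equation}
Z_n-Z_{n-1}=\mathsf{M}_n\xi_n+\mathsf{D}_n,\label{incr}
\end{equation}
where $\mathsf{M}_n$ is a predictable linear map and
\begin{equation}
\begin{aligned}
|\mathsf{M}_n|&\lesssim\sqrt{\bar\omega_n}\,N, &|\mathsf{D}_n|&\lesssim\bar\omega_nN^2\bb\,(1+|\xi_n|)^3,\\
|\Delta\mathsf{M}_n|&\lesssim\sqrt{\bar\omega_n}\,N^2\bb\,\ee,\quad &|\Delta\mathsf{D}_n|&\lesssim\bar\omega_nN^3\bb^2(1+|\xi_n|)^4\,\ee .
\end{aligned}\label{incrb}
\end{equation}
To see this, split the increment into
\begin{align*}
T_1&=\theta_n-\theta_{n-1}-\rho_n\Lambda_{n-1}J_n\eta_{n-1},\\
T_2&=\bigl[\rho_n\Lambda_{n-1}J_n+H_n(\bar Y_n)\bar R_n-H_{n-1}(Y_{n-1})\bigr]\eta_{n-1},\\
T_3&=H_n(\bar Y_n)(\eta_n-\bar R_n\eta_{n-1}),\\
T_4&=\bigl[H_n(Y_n)-H_n(\bar Y_n)\bigr]\eta_n .
\end{align*}
The term $T_1$ has the required form by (\ref{est4}). If $n$ is not a cut, then $T_2=0$ by the definition of $H$. At a cut, $T_2=\cO(N)$ and $\bar\omega_n\geq1$. By (\ref{est3}) and Lemma \ref{lem:corr},
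\[
T_3=\cO(\sqrt{w_n\rho_n\nu_n}\,N)+\cO(\sqrt{w_n\rho_n})\,\xi_n .
\]

For $T_4$, (\ref{est3}) and (\ref{est4}) give $Y_n=\bar Y_n+\mathsf{a}+\mathsf{m}$, with
\[
\mathsf{a}=\cO(\sqrt{\rho_n\omega_n}\,N+\omega_n\bb),\qquad\mathsf{m}=\cO(\sqrt{\omega_n})\,\xi_n .
\]
The point $\bar Y_n+\mathsf{a}$ lies in the same convex set, because $\mathsf{m}$ moves only the unconstrained component $m$. By Taylor's formula, $H_n(Y_n)-H_n(\bar Y_n)=\mathsf{h}_1+\mathsf{h}_2+\mathsf{h}_3$, where
\begin{gather*}
\mathsf{h}_1=\int_0^1\partial H_n(\bar Y_n+t\mathsf{a})[\mathsf{a}]\,dt,\qquad\mathsf{h}_2=\partial H_n(\bar Y_n+\mathsf{a})[\mathsf{m}],\\
\mathsf{h}_3=\int_0^1(1-t)\,\partial^2H_n(\bar Y_n+\mathsf{a}+t\mathsf{m})[\mathsf{m},\mathsf{m}]\,dt .
\end{gather*}
Lemma \ref{lem:corr} yields
\[
|\mathsf{h}_1|\lesssim\bar\omega_nN\bb,\qquad|\mathsf{h}_2|\lesssim\sqrt{w_n\omega_n}\,|\xi_n|,\qquad|\mathsf{h}_3|\lesssim\omega_n|\xi_n|^2 .
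\]
Recall that $\eta_n=R_n\eta_{n-1}+\cO(\sqrt{\rho_n})\xi_n$, with $R_n\eta_{n-1}=\cO(N)$. The product $\mathsf{h}_2R_n\eta_{n-1}$ is linear in $\xi_n$ with a predictable coefficient, and is placed in $\mathsf{M}_n\xi_n$. The rest of $\mathsf{h}_2\eta_n$ has norm $\lesssim\bar\omega_n|\xi_n|^2$. It is placed in $\mathsf{D}_n$, together with $(\mathsf{h}_1+\mathsf{h}_3)\eta_n$. This proves the first line of (\ref{incrb}).

For the second line, subtract the same expressions for the two filters. The points at which the derivatives of $H_n$ are evaluated differ by at most $KN\bb\ee$ in $\mathsf{h}_1$ and $\mathsf{h}_2$, and by at most $KN\bb(1+|\xi_n|)\ee$ in $\mathsf{h}_3$. Both $\partial H_n$ and $\partial^2H_n$ have Lipschitz constants $\lesssim\sqrt{w_n}$. The differences of all other factors are controlled by the $\cO$ bounds. So each bound above is multiplied by at most $KN\bb\ee$ for $\mathsf{M}_n$, and by at most $KN\bb(1+|\xi_n|)\ee$ for $\mathsf{D}_n$. The claim is proved.

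\emph{Step 3: conclusion.} First let $X_n=1+|x_n|^2+|Z_n|^2+|\tilde Z_n|^2$. Since $E_{n-1}\xi_n=0$ and $|Z_{n-1}|\lesssim N\bb$, (\ref{incr}) and (\ref{incrb}) give
\[
E_{n-1}X_n\leq X_{n-1}+K\bar\omega_nN_{n-1}^4\bb_{n-1}^2 .
\]
Apply Lemma \ref{lem:gronwall}(b) with $\alpha_n=K\bar\omega_nN_{n-1}^4\bb_{n-1}^2/X_{n-1}^*$. By (\ref{invert}), $\sum\alpha_n\lesssim\sum\bar\omega_nN_{n-1}^4$ on $\mathcal{A}$. The last sum and $X_0$ have bounded expectations. Taking first $l'$ and then $l$ large, one obtains $K'$ such that $\mathcal{A}'=\mathcal{A}\cap\{\max\bb_n\leq K'\}$ has probability at least $1-2\alpha/3$.

Next let $X_n=|\Delta Z_n|^2$. The component $\lambda$ gives $X_0\geq\varepsilon^2$, and $X_0\leq9\varepsilon^2/4$ on $\mathcal{A}$. By (\ref{incrb}) and $|\Delta Z_{n-1}|\lesssim N\ee$,
\[
E_{n-1}X_n\leq X_{n-1}+K\bar\omega_nN_{n-1}^6\bb_{n-1}^4\ee_{n-1}^2 .
\]
Let $\alpha_n$ be the last term divided by $X_{n-1}^*$. By (\ref{invert}), $\sum\alpha_n\lesssim\sum\bar\omega_nN_{n-1}^6$ on $\mathcal{A}'$, and this sum has bounded expectation. A second use of Lemma \ref{lem:gronwall}(b) and of (\ref{invert}) gives $\max\ee_n\leq K\varepsilon$ on a subset of $\mathcal{A}'$ with probability at least $1-\alpha$.

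Finally, for $n=2k-1$, one has $S_k\geq p_n\Pi_n$ and $\Delta S_k=p_n\Delta\Pi_n$. Thus $|S_k^{-1}||\Delta S_k|\lesssim\ee_{n-1}$ by (\ref{est1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:stab} with $\chi_k=\psi_k=0$ gives $K_0$ such that $\max|m_n|\leq K_0$ with probability at least $1-\alpha/2$. Let $\varphi(m)\in[0,1]$ be smooth, compactly supported and equal to one for $|m|\leq K_0+1$.

Write the approximate prediction at $t_k$ minus the exact one, both started from $(m,P)$, as $\delta_kF_k(m,P)$. The first two moments differ by $E\mathcal{R}_{k,t_k}(X)$, with $X\sim\mathcal{N}(m,P)$. Each derivative in $(m,P)$ requires at most two derivatives of $\mathcal{R}_{k,t_k}$. Hence
\[
\|\varphi F_k\|_{C^3(\Theta)}\leq Kh^\beta\ \text{ under }(\mathrm{W}_6),\qquad\|\varphi F_k\|_\infty\leq Kh_k^\beta\ \text{ under }(\mathrm{W}_0).
\]
In case (i), take $\chi_k=\varphi F_k$, $\psi_k=0$ and $\varepsilon=Kh^\beta$. In case (ii), take $\chi_k=0$, $\psi_k=\varphi F_k$ and $\varepsilon=K(\sum h_k^{2\beta})^{1/2}$. Since $h_k^{2\beta}\leq\delta_kh^{2\beta-1}$, in both cases $\varepsilon\to0$ with $h$, uniformly in the design. The perturbed prediction is a convex combination of the exact and approximate ones, so its variance is positive semidefinite.

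Apply Proposition \ref{prop:stab} at level $\alpha/2$, with $h_0$ so small that $\varepsilon\leq\varepsilon_0$ and its error bound is at most one. With probability at least $1-\alpha$, that bound holds and $|\tilde m_n|\leq K_0+1$ for all $n$. On this event, by induction on $n$, the perturbed filter coincides with that of Definition \ref{def:approx}. This gives the assertions at the observation times.

At an intermediate time, the exact prediction is Lipschitz on $\Theta$ by Lemma \ref{lem:pred}. For $|m|\leq K_0+1$, the approximate one differs from it by at most $Kh_k^\beta$, by $(\mathrm{W}_0)$. The bound on $\mathcal{E}$ follows.
\end{proof}

\subsection{Degenerate diffusions}

Hypothesis (H2) and the bound on the condition numbers can both be dropped when the total precision of the observations is bounded.

\begin{theorem}\label{thm:deg}
Assume (H1) and $(\mathrm{W}_0)$, and fix $\mathcal{J}>0$ and $\alpha\in(0,1)$. There are $K$ and $h_0>0$ such that $\Pr(\mathcal{E}\leq Kh^\beta)\geq1-\alpha$ for all $h\leq h_0$ and all designs with invertible $\Sigma_k$ and $\sum_k|\Sigma_k^{-1}|\leq\mathcal{J}$.
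\end{theorem}

\begin{proof}
Consider a perturbed filter with $\chi_k=0$ for which only $\max_k\|\psi_k\|_\infty\leq\varepsilon\leq1$ is assumed. Put $\bar\omega_{2k-1}=\delta_k$ and $\bar\omega_{2k}=|\Sigma_k^{-1}|$. For $n=2k$, one has $|S_k^{-1}|\leq\bar\omega_n$ and $|S_k^{-1}\Sigma_k^{1/2}|\leq\sqrt{\bar\omega_n}$. The identity
\[
\Delta\mathbf{K}=(I-\mathbf{K}\C)(\Delta P_{n-1})\C\T\tilde S_k^{-1},
\]
used also in \cite{Jimenez}, then gives $\mathbf{K}=\cO(\bar\omega_n)$ and $\mathbf{K}\Sigma_k^{1/2}=\cO(\sqrt{\bar\omega_n})$. So, at every step,
\[
\theta_n-\theta_{n-1}=\cO(\sqrt{\bar\omega_n})\,\xi_n+\cO(\bar\omega_n\bb_{n-1}).
\]
Thus (\ref{invert})--(\ref{incrb}) hold everywhere with $Z_n=\theta_n$ and $N_n=1$. Step 3 above gives $\max\bb_n\leq K$ and $\max\ee_n\leq K\varepsilon$ with any prescribed probability below one. The cutoff argument of the previous proof, with $\psi_k=\varphi F_k$ and $\varepsilon=Kh^\beta$, finishes the proof.
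\end{proof}

\section{Order-$\beta$ Local Linearization filters}

Let $g_1,g_2,\dots$ be the columns of $G$, and put $g_0=f$ and $W^0(t)=t$. A step of the order-$\beta$ Weak Local Linear (WLL) scheme \cite{Jimenez}, for $\beta=1,2$, started from $u$ at time $s$, is $y(t)=u+D(t)$ with
\begin{equation}
dD=\sum_{i\geq0}\bigl[g_i+(\partial_xg_i)D+c_i\,(t-s)\bigr]dW^i,\qquad D(s)=0 .\label{wll}
\end{equation}
The coefficients are evaluated at $(s,u)$. For $\beta=1$, $c_i=\partial_tg_i$. For $\beta=2$, the term $\frac12\sum_{j,l}(GG\T)^{jl}\partial_j\partial_lg_i$ is added to $c_i$. The Euler scheme keeps only $g_i$ inside the bracket. Consider the following conditions.

\begin{itemize}
\item[(H3)] $f$ and $G$ are $C^\infty$ in $(t,x)$, and each partial derivative of positive order is bounded.
\item[(H4)] $|f|\,(|\partial_x^jf|+|\partial_x^jG|)$ is bounded for each $j\geq2$.
\end{itemize}

Given (H1), condition (H4) holds if $f$ is bounded, or if the coefficients are affine outside a compact set. The next proof is the classical telescoping argument of \cite{Talay}, with derivatives in the initial point retained.

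\begin{lemma}\label{lem:wll}
Under (H1) and (H3), the Euler scheme satisfies $(\mathrm{W}_6)$ with order $1$. If (H4) also holds, the order-$\beta$ WLL scheme satisfies $(\mathrm{W}_6)$ with order $\beta$.
\end{lemma}

\begin{proof}
On a step of length $\delta$, (\ref{wll}) gives $\|D\|_{L^q}\lesssim\sqrt\delta+\delta|f(s,u)|$ and $|ED|\lesssim\delta(1+|u|)$. For $j\geq1$, $\partial_u^jD$ solves a linear equation with bounded coefficients and zero initial value. Its forcing terms are bounded in $L^q$, by induction on $j$; for the terms $(\partial_x^{j+1}g_i)D$, absent in the Euler scheme, this uses (H4). Hence
\[
\|\partial_u^jD\|_{L^q}\lesssim\sqrt\delta,\qquad|E\,\partial_u^jD|\lesssim\delta .
\]
The scheme is $y_{n+1}=y_n+D_n(y_n)$, with independent fields $D_n$ of this kind. Differentiate this recursion, and split each increment into its conditional mean and a martingale difference. The Burkholder and Gronwall inequalities, with induction on $j$, give $\|y(t)\|_{L^q}\lesssim1+|u|$ and $\|\partial_u^jy(t)\|_{L^q}\lesssim1$, uniformly in the discretization.

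Call a family of smooth functions \emph{bounded} if, for each $j\geq0$, the $j$-th derivatives have a common polynomial bound. The estimates above show that the transition operators $\tilde{\mathcal{T}}_{s,t}$ of the scheme map bounded families into bounded families, uniformly in the times and the discretization. The same is true of the operators $\mathcal{T}_{s,t}$ of (\ref{state}).

Let $\mathcal{L}$ and $\tilde{\mathcal{L}}$ be the space-time generators of (\ref{state}) and of one step of the scheme started at $(s,u)$. Repeated use of It\^o's formula gives
\[
\mathcal{T}_{s,t}\phi(u)=\sum_{j=0}^\beta\frac{(t-s)^j}{j!}\mathcal{L}^j\phi(s,u)+\int_s^t\frac{(t-t')^\beta}{\beta!}\,E\mathcal{L}^{\beta+1}\phi(t',x(t'))\,dt',
\]
and likewise for the scheme. The coefficients of the two equations agree at $(s,u)$, so $\mathcal{L}\phi=\tilde{\mathcal{L}}\phi$ there. By the product rule, $\mathcal{L}^2\phi(s,u)$ depends on the coefficients only through $g_i$, $\partial_xg_i$ and $\mathcal{L}g_i$ at $(s,u)$. The order-2 WLL scheme matches all of them.

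The finite sums therefore cancel. Differentiating the remainders in $u$ shows that, over single steps, $(t-s)^{-\beta-1}(\tilde{\mathcal{T}}_{s,t}-\mathcal{T}_{s,t})$ maps bounded families into bounded families. If $t_{k-1}=\tau_0<\dots<\tau_l=t$ are the steps up to $t$, then
\[
\tilde{\mathcal{T}}_{\tau_0,t}-\mathcal{T}_{\tau_0,t}=\sum_{n<l}\tilde{\mathcal{T}}_{\tau_0,\tau_n}\bigl(\tilde{\mathcal{T}}_{\tau_n,\tau_{n+1}}-\mathcal{T}_{\tau_n,\tau_{n+1}}\bigr)\mathcal{T}_{\tau_{n+1},t}.
\]
Apply this to the monomials of degrees one and two, and use $\sum(\tau_{n+1}-\tau_n)^{\beta+1}\leq(t-t_{k-1})h_k^\beta$.
\end{proof}

Theorem \ref{thm:main}(i) and Lemma \ref{lem:wll} together give the following.

\begin{theorem}\label{thm:ll}
Assume (H1)--(H4), let $\beta\in\{1,2\}$, and use the order-$\beta$ WLL scheme in Definition \ref{def:approx}. For all $\kappa\geq1$ and $\alpha\in(0,1)$, there are $K$ and $h_0>0$ such that
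\[
\Pr(\mathcal{E}\leq Kh^\beta)\geq1-\alpha
\]
for every design in $\mathcal{D}_\kappa$ and every $(\tau)_h$ with $h\leq h_0$. The same holds for the Euler scheme, with $\beta=1$ and without (H4).
\end{theorem}

Here each step is linearized at the random state of the scheme. The filter in Definition 6 of \cite{Jimenez} linearizes at the predicted mean instead. Example 2 below shows that the distinction matters.

\section{Practical Tolerances}

For nonlinear equations, the moments of a scheme must themselves be computed by quadrature. The errors of an adaptive routine need not be smooth in $(m,P)$. Proposition \ref{prop:stab} gives a sufficient accuracy for such routines.

\begin{corollary}
Assume (H1) and (H2). Suppose that the $k$-th prediction is computed by a deterministic measurable rule that returns a positive semidefinite variance and has error at most $tol\cdot\delta_k^{3/2}$ on $\Theta$. For all $\kappa\geq1$ and $\alpha\in(0,1)$, there are $K$ and $tol_0>0$ such that, for every design in $\mathcal{D}_\kappa$ and $0<tol\leq tol_0$, the errors of all predictions and filter values at the observation times are at most $K\,tol$ with probability at least $1-\alpha$.
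\end{corollary}

\begin{proof}
Take $\chi_k=0$, let $\psi_k$ be the prediction error divided by $\delta_k$, and put $\varepsilon=tol\,\sqrt{T-t_0}$.
\end{proof}

\section{Examples}

\textbf{Example 1.} The nondegeneracy in (H2) cannot be dropped from Theorem \ref{thm:main}(i). The example reflects a known defect of the Euler scheme for hypoelliptic equations \cite{Pokern}. On $[0,1]$, let
\[
dx^1=x^2\,dt,\qquad dx^2=dW,\qquad x(0)\sim\mathcal{N}(0,\operatorname{diag}(0,1)),
\]
and observe $z_{t_k}=x^1(t_k)$ without noise at $t_k=kh$. Use one Euler step per observation, so that $(\mathrm{W}_6)$ holds with $\beta=1$.

After each update, the approximate filter has variance $\operatorname{diag}(0,h)$ and estimates $x^2$ by $(z_{t_k}-z_{t_{k-1}})/h$. The exact filter is the Kalman filter, with variance $\operatorname{diag}(0,v_k)$. Its $k$-th innovation $\iota_k$ is centered Gaussian with variance $h^2(v_{k-1}+h/3)$, and its gain for $x^2$ is $(v_{k-1}+h/2)/(h(v_{k-1}+h/3))$. The two estimates of $x^2$ thus differ by
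\[
\frac{\iota_k}{6(v_{k-1}+h/3)},\qquad\text{whose variance is}\qquad\frac{h^2}{36(v_{k-1}+h/3)} .
\]
The difference quotient has mean square error $h/3$, so $v_{k-1}\leq h/3$ for $k\geq2$. The variance above is then at least $h/24$. Consequently, $\Pr(\mathcal{E}\leq Kh)\to0$ as $h\to0$, for every $K$.

\medskip

\noindent\textbf{Example 2.} Theorem 10 of \cite{Jimenez} asserts that the filter linearized at the predicted mean converges to the LMV filter with order $\beta$. This fails for the scalar equation
\[
dx=\sin^4x\,dt+dW,\qquad x(t_0)=0,
\]
which satisfies the hypotheses of that theorem. The drift and its first two derivatives vanish at zero. So, for $\beta=1,2$ and every discretization, that filter predicts the mean $0$ throughout $[t_0,t_1]$. The exact prediction is
\[
x_{t_1/t_0}=\int_{t_0}^{t_1}E\sin^4x(t)\,dt>0 .
\]
Since $x(t_0)$ is deterministic, the choice of restart law plays no role. With $\C=1$, this model satisfies (H1)--(H4), so the filters of Theorem \ref{thm:ll} converge for it, uniformly over all designs.

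\section{Conclusions}

Under (H1), (H2) and $(\mathrm{W}_6)$, approximate LMV filters with Gaussian restart keep the weak order of their scheme in probability, uniformly over all designs whose noise variances are zero or have bounded condition number. Under the usual weak error bound alone, at most half an order is lost. For degenerate diffusions the full order holds when the total precision of the observations is bounded, and can fail otherwise.

The results concern a finite horizon and do not bound moments of the error. Unbounded diffusion coefficients and superlinear drifts are not covered. Neither are vector observations with arbitrarily ill-conditioned noise variances, except in the setting of Theorem \ref{thm:deg}.

\end{document}
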